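\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}

\title{Group Sparse Regression at the Oracle Rate:\\ When Ill-Conditioning Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regressor supported on $k$ out of $M$ groups, with $s$ coordinates in total, can be learned from $O(s+k\log M)$ Gaussian samples by exhaustive search. General guarantees for efficient methods multiply this bound by the condition number $\kappa$ of the features. We determine when that factor can be removed from $s$. For disjoint groups and unknown covariance, we give a polynomial time algorithm that needs $(1+\delta)s+F\,k\log M$ samples, where $F=\exp(\widetilde O(\sqrt\kappa))$ for fixed $\delta>0$. For large groups it matches least squares on the true support, including the leading constant. If unlabeled data are available, $F$ drops to a polynomial in $\kappa$. Without them, we prove a lower bound against low-degree tests showing that $F=\exp(\Omega(\sqrt\kappa))$ is needed. The algorithm extends to overlapping groups, where exact projection is NP-hard.
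\end{abstract}

\section{Introduction}
Features that come in groups, such as genes in pathways or terms of a basis expansion, tend to be strongly correlated. Correlation does little harm to prediction if one can search over all sets of groups. It does considerable harm to the two families of methods used in practice, convex relaxations and greedy or iterative hard thresholding (IHT) schemes. This paper asks whether group structure can make up for that loss.

We work with the model
\begin{equation}\label{eq:model}
y=Xw^*+\beta,\qquad \beta\sim N(0,\lambda^2I),
\end{equation}
where the $n$ rows of $X\in\R^{n\times p}$ are i.i.d.\ $N(0,\Sigma)$ and independent of $\beta$. The vector $w^*$ is supported on at most $k$ of the known groups $G_1,\dots,G_M\subseteq[p]$. Let $s$ be the largest size of a union of $k$ groups, let $\ell=k\log(eM/k)$, and let $\kappa$ bound the condition number of $\Sigma$. Exhaustive search needs $O(s+\ell)$ samples for every $\Sigma$. The best general guarantees for efficient methods are of order $\kappa(s+k\log M)$.

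Jain, Rao and Dhillon \cite{jrd} argued that the main benefit of group structure appears under poor conditioning. Up to logarithms, they stated a sample complexity of the form $s+\kappa^2k\log M$, in which $\kappa$ affects only the cost of locating the groups. In their Theorem~3.2, however, $s$ counts the coordinates in all the groups that their algorithm retains, of which there are more than $\kappa^2k$. For disjoint groups of equal size, the proved bound is therefore at least $\kappa^2s$ in our notation. This leaves a question open:
\begin{quote}
Can an efficient algorithm learn $w^*$ from $O(s)+F(\kappa)\,\ell$ samples? If so, how small can $F$ be?
\end{quote}

We show that it can, even with leading constant $1+\delta$, and that $F$ depends sharply on what is known about the features. For disjoint groups and fixed $\delta$, our results are as follows.
\begin{center}
\begin{tabular}{lll}
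\hline
Information about $\Sigma$ & $F(\kappa)$ & \\ \hline
none & $\exp(O(\sqrt\kappa\log^2\kappa))$ suffices & Theorem~\ref{thm:main}\\
none & $\exp(\Omega(\sqrt\kappa))$ needed by low-degree tests & Theorem~\ref{thm:lower}\\
$\kappa^{O(1)}(s+\ell)$ unlabeled rows & $\kappa^{O(1)}$ suffices & Theorem~\ref{thm:side}(i)\\
$\Sigma$ known & $O(\kappa^2)$ suffices & Theorem~\ref{thm:side}(ii)\\ \hline
\end{tabular}
\end{center}
So the formula in \cite{jrd} is attainable when $\Sigma$ is known. When $\Sigma$ is unknown, the lower bound is evidence that no polynomial can take the place of $\kappa^2$. Ill-conditioning then becomes free once the group size exceeds $\log M$ by a factor $\exp(\widetilde\Theta(\sqrt\kappa))$.

The algorithm rests on the fact that the length of a vector is easier to estimate than its direction. To select groups we need only the energies $\|w^*_{G_j}\|^2$. We run two copies of an accelerated stochastic gradient method on independent data, and threshold both according to their coordinatewise product. Each copy may consist mostly of noise, but the noise largely cancels when the product is summed over a union of groups. The variance grows by a factor $\kappa^{O(1)}$ in each of about $\sqrt\kappa$ steps, which explains the size of $F$. The lower bound hides the relevant information behind about $\sqrt\kappa$ multiplications by an unknown matrix.

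\subsection{Related Work}
Guarantees for the group lasso \cite{lounici,negahban} and for IHT \cite{jtk,jrd} scale with a restricted condition number. Results for approximate projections \cite{his,bks} assume a restricted isometry. For ordinary sparsity, keeping $O(\kappa k)$ coordinates suffices \cite{as}, and Lin, Mirrokni and Woodruff \cite{lmw} show under a small-set expansion hypothesis that the exponent of $\kappa$ cannot be lowered for worst-case least squares. See also \cite{zwj}. Methods that avoid a polynomial dependence on $\kappa$ use special structure in $\Sigma$ \cite{kkmr23,kkmr24} or a random support \cite{cms}. We assume neither. For $\Sigma=I$, Donoho, Johnstone and Montanari \cite{djm} showed through state evolution that message passing with James--Stein shrinkage approaches $n=s$ as the groups grow. To our knowledge, no efficient method was known to have a leading term free of $\kappa$ for general $\Sigma$.

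The closest idea to our upper bound is due to Kong and Valiant \cite{kv}, following Dicker \cite{dicker}. They estimate one number, the explained variance, from $o(p)$ samples by polynomial approximation, with an error that decays in the degree at rate $1/\sqrt\kappa$. We need the energies of exponentially many sets, with only logarithmic dependence on $M$, which requires thresholding between multiplications. We also use Nesterov's acceleration \cite{nesterov}, the greedy group selection of \cite{jrd}, multiplicative weights for covering \cite{pst}, and the reuse of data through short transcripts \cite{dwork}.

Our lower bound uses the low-degree method \cite{hs,kww}. Negative spikes \cite{bkw} give low-degree lower bounds of order $k^2$ for sparse regression \cite{bdt,kkmr24}. Their condition numbers grow polynomially with the support size, whereas we need $\kappa$ to be as small as a squared logarithm of the group size. Azar and Nadler \cite{an} study computational benefits of unlabeled data in sparse classification.

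\section{Twin Hard Thresholding for Group Sparsity}
We scale the features so that $\kappa^{-1}I\preceq\Sigma\preceq I$. The algorithm is given the groups, $k$, $\kappa$ and a parameter $\delta\in(0,1/2]$. It does not need $\lambda$. The groups are disjoint until Section~\ref{sec:overlap}, and every greedy choice is allowed to pick the empty set as a group.

We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $v_S$ for $v$ with the coordinates outside $S$ set to zero. The coordinatewise product is $\odot$. For a score vector $\pi\in\R^p$, put $\pi(S)=\sum_{i\in S}\pi_i$. With a small absolute constant $c>0$, set
\[
\Lambda=\frac\kappa\delta,\quad \theta=c\delta^2,\quad \eta=\frac{\theta^3}3,\quad \eta_0=\frac{\eta^2}{32\kappa^{3/2}},\quad
T=\Big\lceil\sqrt\kappa\log\frac{8\kappa}{\eta^2}\Big\rceil,\quad L=\Big\lceil\frac{64\kappa}{\eta_0^2}\Big\rceil .
\]
We set aside $2T$ batches $(X_r^\iota,y_r^\iota)$, for $0\le r<T$ and $\iota\in\{1,2\}$, of $m=\lfloor\theta n/(2T)\rfloor$ samples each. Let $\hat\Sigma_r^\iota$ be the empirical second moment matrix of the rows in a batch. The other $n_0\ge(1-\theta)n$ samples form the \emph{fitting sample}. Algorithm~\ref{alg:outer} alternates between selecting and fitting, and uses the same data in every iteration.

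\begin{algorithm}[ht]
\caption{Twin Hard Thresholding}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $S_0=\emptyset$, $w_0=0$
\FOR{$t=0,1,2,\dots$}
\STATE Run Algorithm~\ref{alg:twin} on $(w_t,S_t)$ to get $\hat w^1,\hat w^2$, and put $\pi=\hat w^1\odot\hat w^2$
\STATE Let $S_{t+1}$ maximize $\pi(S)$ over unions $S$ of at most $k$ groups
\STATE Let $w_{t+1}$ be the least squares estimate on $S_{t+1}$, from the fitting sample
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimating Group Energies}
Let $a=\kappa^{-1/2}$. Given a gradient $g_r$ and a working set $W_{r+1}$, the accelerated step is
\begin{equation}\label{eq:agd}
\begin{gathered}
u_{r+1}=v_r-(g_r)_{W_{r+1}},\qquad z_{r+1}=(1-a)z_r+av_r-a^{-1}(g_r)_{W_{r+1}},\\
v_{r+1}=(u_{r+1}+az_{r+1})/(1+a).
\end{gathered}
\end{equation}
Algorithm~\ref{alg:twin} runs two copies of this recursion, both aimed at $w^*-w$. They interact only through the working set. That set may have far more than $n$ coordinates, so the empirical loss need not be strongly convex on it.

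\begin{algorithm}[ht]
\caption{Twin Estimates}\label{alg:twin}
\begin{algorithmic}[1]
\REQUIRE a vector $w$ supported on $S$
\STATE $W_0=S$, and $\hat u_0^\iota=\hat z_0^\iota=\hat v_0^\iota=0$ for $\iota=1,2$
\FOR{$r=0,\dots,T-1$}
\STATE $\hat g_r^\iota=\hat\Sigma_r^\iota\hat v_r^\iota-\frac1m(X_r^\iota)^\top(y_r^\iota-X_r^\iota w)$ for $\iota=1,2$, and $\pi_r=\hat g_r^1\odot\hat g_r^2$
\STATE Starting from $W=W_r$, repeat $Lk$ times: add to $W$ a group maximizing $\pi_r(G_j\setminus W)$
\STATE Put $W_{r+1}=W$, and update copy $\iota$ by \eqref{eq:agd} with gradient $\hat g_r^\iota$
\ENDFOR
\STATE \textbf{Output:} $\hat w^\iota=w+\hat v_T^\iota$ for $\iota=1,2$
\end{algorithmic}
\end{algorithm}

An iteration of Algorithm~\ref{alg:outer} costs one pass over the batches, $\Lambda^{O(1)}k$ greedy choices, and one least squares problem in at most $s$ variables.

\subsection{Incorporating Information about the Covariance}
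If $n'$ unlabeled rows are available, we divide them evenly among the batches and include them in the matrices $\hat\Sigma_r^\iota$. If $\Sigma$ is known, we take $T=1$ and replace Algorithm~\ref{alg:twin} by
\begin{equation}\label{eq:known}
\hat w^\iota=w+\tfrac1m\Sigma^{-1}(X_0^\iota)^\top(y_0^\iota-X_0^\iota w).
\end{equation}

\section{Theoretical Performance Bounds}
Our first result uses labeled data only. In both upper bounds, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with disjoint groups and unknown $\Sigma$. Let
\[
q=s+F\ell,\qquad F=\exp\big(C\sqrt\kappa\,\log^2\Lambda\big).
\]
If $n\ge(1+\delta)q$, then with probability at least $1-\delta e^{-\ell}$, all iterates of Algorithm~\ref{alg:outer} satisfy
\begin{equation}\label{eq:guarantee}
\|w_t-w^*\|_\Sigma^2\le2^{-t}\|w^*\|_\Sigma^2+(1+\delta)\,\lambda^2\frac q{n-q}.
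\end{equation}
\end{theorem}
The proof, in Appendix~\ref{app:upper}, shows that each selected support misses only a small fraction of the current error.

\subsubsection*{Remarks}
The sample size does not depend on the target accuracy. If $\lambda=0$, recovery is exact after finitely many iterations. Indeed, once $\|w_t-w^*\|$ is below the smallest nonzero $|w_i^*|$, the set $S_t$ contains the support of $w^*$, and least squares returns $w^*$.

Even with a known support of size $s$, exact recovery needs $s$ samples, and the minimax prediction risk is $\lambda^2s/(n-s-1)$ \cite{mourtada}. Fix $\kappa$, let $s/\ell\to\infty$, and keep $n/s$ above any fixed number larger than one. Letting $\delta\to0$ slowly, the last term of \eqref{eq:guarantee} is $1+o(1)$ times this oracle risk.

Minimizing the group lasso norm needs $\Omega(\kappa s)$ samples however large the groups are. Take $\kappa\ge2$, groups of size $B$, $M\ge(\kappa+1)k$ and $\lambda=0$. Let $w^*$ be a unit vector spread evenly over $k$ groups, and $\Sigma=I-(1-1/\kappa)w^*w^{*\top}$. Fix $K=\lceil16n/B\rceil$ inactive groups. With probability at least $1-2e^{-n/2}$, we have $\|y\|\le2\sqrt{n/\kappa}$ and the columns in these groups have $n$-th singular value at least $2\sqrt n$. They then interpolate $y$ with $\sum_j\|w_{G_j}\|\le\sqrt{K/\kappa}$. For $n\le\kappa s/32$, this is less than the value $\sqrt k$ at $w^*$.

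\subsection{Guarantees with Unlabeled Data or Known Covariance}
\begin{theorem}\label{thm:side}
Theorem~\ref{thm:main} also holds in the following two cases.
\begin{enumerate}
\item[(i)] $F=\Lambda^C$, and there are $n'\ge0$ unlabeled rows with $n+n'\ge\Lambda^Cq$.
\item[(ii)] $F=\kappa^2\delta^{-C}$, and $\Sigma$ is known.
\end{enumerate}
\end{theorem}
This is also proved in Appendix~\ref{app:upper}. The number of rows in (i) may be far too small to estimate $\Sigma$. With $n'=0$, part (i) says that the error is $O(\lambda^2(s+\kappa^{O(1)}\ell)/n)$ once $n\ge\kappa^{O(1)}(s+\ell)$. The exponential is thus a cost of working with few rows.

\subsection{A Lower Bound for Unknown Covariance}
We now show that this cost is not an artifact of the algorithm. The theorem uses only the ratio of the extreme eigenvalues of $\Sigma$, so we do not rescale.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$ and an integer $B\ge1$ satisfy $\kappa\ge C\log^2(\kappa B)$. Let $k\ge(\kappa B)^C$ be a multiple of $8$, let $s=kB$, and suppose
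\[
n\le\frac{c\,\kappa\,s}{\log^2(\kappa B)}.
\]
Then there are $M\le k^2$ disjoint groups of size $B$ and two laws $\PP,\QQ$ for $(X,y)$ as follows. Each draws at random a centered Gaussian distribution for one sample, with feature condition number at most $\kappa$, and then $n$ i.i.d.\ samples from it. Moreover:
\begin{enumerate}
\item[(a)] Under $\PP$, model \eqref{eq:model} holds with $\lambda=0$ and at most $k$ active groups.
\item[(b)] Under $\QQ$, every linear predictor leaves at least a $1/\kappa$ fraction of the label variance unexplained.
\item[(c)] Every polynomial $\phi(X,y)$ of degree at most $k^{1/4}$ satisfies
\[
|\E_\PP\phi-\E_\QQ\phi|\le\frac C{\kappa B}\sqrt{\Var_\QQ\phi}.
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\subsubsection*{Remarks}
An algorithm that achieves \eqref{eq:guarantee} from $n/2$ samples distinguishes $\PP$ from $\QQ$, by validation on the other half. Part (c) says that no low-degree polynomial separates these laws. The theorem is unconditional. As usual with this method, it is evidence of hardness for general efficient algorithms and not a proof of it.

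Fix any $C_0\ge1$ and take $B=\lceil e^{c'\sqrt\kappa}\rceil$, with $c'=c'(C_0)$ small, $\kappa$ large, and $k$ as small as allowed. Then $\ell=O(k\sqrt\kappa)$, and the theorem covers $n=4C_0s$. On the other hand, $C_0s+F\ell\le2C_0s$ for all $F\le e^{c'\sqrt\kappa/2}$. In this sense a leading term $O(s)$ forces $\log F=\Omega(\sqrt\kappa)$, which matches Theorem~\ref{thm:main} up to a factor $\log^2\kappa$.

Taking $B=\lceil\kappa^{A+1}\rceil$ instead rules out, in the same sense, every bound $\kappa^{1-\epsilon}s+\kappa^A\ell$ with fixed $A,\epsilon>0$. Together with Theorem~\ref{thm:side}(i), this shows that unlabeled data can save a factor of order $\kappa/\log^2\kappa$ in labels.

\section{Extension to Overlapping Groups}\label{sec:overlap}
For overlapping groups, step 4 of Algorithm~\ref{alg:outer} is NP-hard. The scores can also be negative, so the objective is not submodular. We replace this step by Algorithm~\ref{alg:cover}, which builds a fractional cover. The relevant support size is
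\[
\bar s=\max\Big\{\sum_{i=1}^p\min\Big(1,\sum_{j:\,i\in G_j}\alpha_j\Big):\ \alpha\ge0,\ \sum_j\alpha_j\le k\Big\}.
\]
We have $s\le\bar s\le\frac e{e-1}s$, as one sees by drawing $k$ groups independently with probabilities $\alpha_j/k$. For disjoint groups $\bar s=s$.

\begin{algorithm}[ht]
\caption{Greedy Selection for Overlapping Groups}\label{alg:cover}
\begin{algorithmic}[1]
\REQUIRE scores $\pi$, the current pair $(w,S)$, and the norm $H$ of the residual of $w$ on the fitting sample
\STATE If $H=0$, output $S$. Otherwise put $h_i=\min(1,H^2/w_i^2)$, $\omega=\one$, $N=\lceil16\theta^{-3}\log n\rceil$
\FOR{$r=1,\dots,N$}
\STATE Repeat $k$ times: choose $G_j$ maximizing $\sum_{i\in G_j}h_i\omega_i\pi_i$, and multiply $\omega$ by $1-\theta$ on $G_j$
\STATE $\omega_i\leftarrow\min\{1,(1+\theta-3\theta^2)\omega_i\}$ for all $i$
\ENDFOR
\STATE \textbf{Output:} the coordinates covered by at least $(1-7\theta)N$ of the $Nk$ choices
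\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:overlap}
Let the groups be arbitrary, and suppose that no coordinate lies in more than $D$ of the active groups. With Algorithm~\ref{alg:cover} as the selection step, Theorems~\ref{thm:main} and~\ref{thm:side} hold with
\[
q=\bar s+FD^2\ell_0,\qquad \ell_0=k\log(eM)\log(en),
\]
and with probability at least $1-\delta e^{-\ell_0}$.
\end{theorem}
The proof is in Appendix~\ref{app:overlap}.

\subsubsection*{Remarks}
Inactive groups may overlap in any way, and $D=k$ is always valid. So for every group system, the leading term in the sample size is at most $(1+\delta)\frac e{e-1}s$, whatever the condition number and the target accuracy.

\section{Conclusions and Discussion}
Sufficiently large groups remove the price that efficient regression pays for ill-conditioning. The required group size is polynomial in $\kappa$ when unlabeled data are available. Without them it is $\exp(\widetilde\Theta(\sqrt\kappa))$, where the lower bound is for low-degree tests. We leave open the factor $\log^2\kappa$ in the exponent, the need for the factor $D^2\log n$ under overlap, and whether the lower bound follows from a standard hardness assumption.

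\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:side}}\label{app:upper}
In the appendices, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. The large constant in each theorem statement is chosen last.

Let $S^*$ be the union of the active groups, and let $\mu_i\le D$ count the active groups containing $i$. So that Appendix~\ref{app:overlap} can reuse them, the lemmas allow overlap, with $\ell=D^2\ell_0$, $\ell_0\ge k\log(eM/k)$ and $q\ge s+F\ell$. They assume that the possible supports form a fixed family $\cS\ni\emptyset$. Each $S\in\cS$ comes with a family of weights $\Omega_S\subseteq[0,1]^p$ that depends on the data only through the fitting sample. Each weight is supported on a union of at most $k$ groups, and
\begin{equation}\label{eq:families}
|S|\le(1+C\theta)q,\qquad \log|\cS|,\ \log|\Omega_S|\le C\theta^{-3}\ell_0.
\end{equation}
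For disjoint groups, take $D=1$, let $\cS$ be the unions of at most $k$ groups, and let $\Omega_S=\{\one_{S'\setminus S^*},\one_{S^*\setminus S'}:S'\in\cS\}$.

For $S\in\cS$, let $w$ be the least squares estimate on $S$, and let $\pi$ be the score vector computed from $(w,S)$. Put
\[
\Delta=w^*-w,\qquad E=\|\Delta\|_\Sigma^2,\qquad \tau^2=E+\lambda^2,\qquad R^2=E+\lambda^2q/n.
\]
Then $\|\Delta\|\le\sqrt\kappa R$ and $R^2\le\tau^2\le R^2n/q$. For $\omega\ge0$ we write $\|v\|_\omega^2=\sum_i\omega_iv_i^2$.

\begin{proof}[Proof of the theorems]
Work on the events of Lemmas~\ref{lem:ls} and~\ref{lem:scores} below. They hold for all $S\in\cS$ at once, hence in every iteration. Let $S=S_t$ and $S'=S_{t+1}$. Since $\pi(S')\ge\pi(S^*)$, Lemma~\ref{lem:scores} gives
\[
(1-\theta)\|w^*_{S^*\setminus S'}\|^2-\theta^5R^2\le\pi(S^*\setminus S')\le\pi(S'\setminus S^*)\le\theta^5R^2 .
\]
Therefore
\begin{equation}\label{eq:miss}
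\|w^*_{S^*\setminus S'}\|^2\le\theta R^2.
\end{equation}
Write $E_t=\|w_t-w^*\|_\Sigma^2$. By Lemma~\ref{lem:ls} for $S'$, and because $2\theta/\delta\le\delta/8$,
\[
E_{t+1}\le\frac\delta8E_t+\Big(1+\frac{3\delta}8\Big)\lambda^2\frac q{n-q}.
\]
Iterating proves \eqref{eq:guarantee}, since $(1+3\delta/8)/(1-\delta/8)\le1+\delta$.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $H$ be the norm of the residual of $w$ on the fitting sample. With probability at least $1-\frac\delta2e^{-\ell_0}$, for all $S\in\cS$,
\[
E\le\Big(1+\frac\delta4\Big)\lambda^2\frac q{n-q}+\frac2\delta\|w^*_{S^*\setminus S}\|^2,\qquad \frac{\delta^2n}4\tau^2\le H^2\le2n\tau^2 .
\]
\end{lemma}
\begin{proof}
Let $E_S$ be the minimum of $\|v-w^*\|_\Sigma^2$ over $v$ supported on $S$, so $E_S\le\|w^*_{S^*\setminus S}\|^2$. The population residual is independent of the features in $S$ and has variance $\lambda^2+E_S$. The classical distribution theory of Gaussian least squares gives
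\[
E=E_S+(\lambda^2+E_S)Y,\qquad Y\sim\frac{\chi^2_{|S|}}{\chi^2_{n_0-|S|+1}},\qquad H^2\sim(\lambda^2+E_S)\chi^2_{n_0-|S|}.
\]
By \cite{lm}, $|\chi_j^2-j|\le2\sqrt{jb}+2b\le\theta j+3b/\theta$ with probability at least $1-2e^{-b}$. Take $b=C\theta^{-3}\ell_0$, which is at most $\theta^2q$, and a union bound over $\cS$. Since $n-q\ge2\delta n/3$ and $\theta=c\delta^2$ with $c$ small,
\[
Y\le\frac{(1+C\theta)q}{n-q-C\theta n}\le\Big(1+\frac\delta4\Big)\frac q{n-q},\qquad \frac{\delta n}2\le\chi^2_{n_0-|S|}\le2n .
\]
In particular $1+Y\le2/\delta$. Both claims follow, using $\tau^2=(\lambda^2+E_S)(1+Y)$.
\end{proof}

From now on we condition on the fitting sample. A \emph{chain} is a sequence $S=W_0\subseteq\dots\subseteq W_T$ in which each step adds at most $Lk$ groups. For a fixed chain, the \emph{exact run} is \eqref{eq:agd}, started at zero, with $g_r=\Sigma(v_r-\Delta)$. Define
\[
\Psi_r=\tfrac12\|u_r-\Delta\|_\Sigma^2+\tfrac{a^2}2\|z_r-\Delta\|^2 .
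\]

\begin{lemma}\label{lem:agd}
For every chain, $\Psi_0\le R^2$,
\begin{equation}\label{eq:potential}
\Psi_{r+1}\le(1-a)\Psi_r+a\|(g_r)_{S^*\setminus W_{r+1}}\|\,\|\Delta\|,
\end{equation}
and $\|g_r\|^2\le\|v_r-\Delta\|_\Sigma^2\le4\Psi_r\le16\kappa R^2$. If $\Delta$ is replaced by $0$ and the recursion starts at step $j$ from any $u_j,z_j$ supported on $W_j$, then $\|v_r\|^2\le4\kappa\Psi_j$ for $r\ge j$.
\end{lemma}
\begin{proof}
Drop the index $r$. Let $f(v)=\frac12\|v-\Delta\|_\Sigma^2$ and $\tilde g=g_{W_{r+1}}$. The vectors $u,z,v$ are supported on $W_{r+1}$. Smoothness, convexity and strong convexity give, respectively,
\begin{align*}
f(u_{r+1})&\le f(v)-\tfrac12\|\tilde g\|^2,\\
f(v)&\le f(u)+\ip{\tilde g}{v-u},\\
f(v)&\le\ip{\tilde g}{v-\Delta}-\ip{g-\tilde g}{\Delta}-\tfrac{a^2}2\|v-\Delta\|^2 .
\end{align*}
Let $h=(1-a)z+av-\Delta$, so that $ah=(1-a)(v-u)+a(v-\Delta)$. Expanding $z_{r+1}-\Delta=h-\tilde g/a$ and using convexity of the squared norm,
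\[
\tfrac{a^2}2\|z_{r+1}-\Delta\|^2\le\tfrac{a^2}2\big[(1-a)\|z-\Delta\|^2+a\|v-\Delta\|^2\big]-\ip{\tilde g}{ah}+\tfrac12\|\tilde g\|^2 .
\]
Adding these four inequalities with weights $1,1-a,a,1$ gives $\Psi_{r+1}\le(1-a)\Psi_r-a\ip{g-\tilde g}\Delta$. This implies \eqref{eq:potential}, because $\Delta$ is supported on $S\cup S^*$.

The bound $\Psi_0\le R^2$ follows from $a^2I\preceq\Sigma$. The bounds $\|g\|^2\le\|v-\Delta\|_\Sigma^2\le4\Psi_r$ follow from $\Sigma\preceq I$ and $(1+a)(v-\Delta)=(u-\Delta)+a(z-\Delta)$. Hence $\Psi_{r+1}\le(1-a)\Psi_r+2aR\sqrt{\kappa\Psi_r}$, and $\Psi_r\le4\kappa R^2$ by induction. When $\Delta=0$, the same computation shows that $\Psi_r$ is nonincreasing, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $(x_i,\varrho_i)\in\R^p\times\R$, $i\le m$, be i.i.d.\ centered Gaussian, with $\operatorname{Cov}(x_i)\preceq I$ and $\Var\varrho_i\le\sigma^2$. Let $\zeta=\frac1m\sum_i(\varrho_ix_i-\E\varrho_ix_i)$. For fixed $f\in\R^p$, $V\subseteq[p]$ and $1\le b\le m$, with probability at least $1-5e^{-b}$,
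\[
|\ip f\zeta|\le C\sigma\|f\|\sqrt{b/m},\qquad\|\zeta_V\|\le C\sigma\sqrt{(|V|+b)/m}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $\Var\varrho_i=1$. Write $x_i=\varrho_ih+x_i'$, where $\|h\|\le1$ and $x_i'$ is independent of $\varrho_i$. Then $\zeta=(\|\varrho\|^2/m-1)h+\|\varrho\|Z/m$, where $Z$ is centered Gaussian with covariance at most $I$. Except with probability $5e^{-b}$, we have $|\|\varrho\|^2/m-1|\le4\sqrt{b/m}$, $|\ip fZ|\le\sqrt{2b}\|f\|$ and $\|Z_V\|\le\sqrt{|V|}+\sqrt{2b}$.
\end{proof}

For a fixed chain, the \emph{frozen runs} are the two copies in Algorithm~\ref{alg:twin}, with the working sets prescribed by that chain. They are independent of each other. Let $m'\ge m$ be the number of rows in a batch, labeled or not.

\begin{lemma}\label{lem:twin}
Fix $S$, a chain, and $1\le b\le m$. Let $V=W_T\cup S^*$ and $Q\ge|V|+b$, and put
\[
\Gamma=\big(1+C\sqrt{\kappa Q/m'}\big)^T,\qquad \nu^2=\frac{C\kappa^3T^3\Gamma^2R^2}{\theta q},\qquad \rho^2=D\nu^2\sqrt{bQ}.
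\]
Fix $\omega\in[0,D]^p$. From the frozen and exact runs, let $(\hat h^1,\hat h^2,h)$ be either $(\hat w^1,\hat w^2,w+v_T)$, or $(\hat g_r^1,\hat g_r^2,g_r)$ with $\omega$ supported on $V$. With probability at least $1-CTe^{-b}$,
\begin{equation}\label{eq:twin}
\big|\ip\omega{\hat h^1\odot\hat h^2}-\|h\|_\omega^2\big|\le2\rho\|h\|_\omega+\rho^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider one frozen run, and let $\zeta_r=\hat g_r-\Sigma(\hat v_r-\Delta)$. The difference from the exact run obeys \eqref{eq:agd} with $\Delta=0$, except that step $j$ subtracts $(\zeta_j)_{W_{j+1}}$ from $u$ and $(\zeta_j)_{W_{j+1}}/a$ from $z$. This perturbation has potential at most $\|(\zeta_j)_V\|^2$. By linearity and the last claim of Lemma~\ref{lem:agd},
\begin{equation}\label{eq:unroll}
\hat v_r-v_r=\sum_{j<r}B_{rj}(\zeta_j)_V,\qquad \hat g_r-g_r=\Sigma(\hat v_r-v_r)+\zeta_r,
\end{equation}
for deterministic matrices with $\|B_{rj}\|\le2\sqrt\kappa$.

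Condition on the earlier batches, and apply Lemma~\ref{lem:batch} to each of the two terms of $\hat g_r$. For any fixed $f$, except with probability $10e^{-b}$,
\[
|\ip f{\zeta_r}|\le\sigma_r\sqrt b\,\|f\|,\qquad \|(\zeta_r)_V\|\le\sigma_r\sqrt Q,\qquad\text{where }\ \sigma_r=C\Big(\frac\tau{\sqrt m}+\frac{\|\hat v_r\|}{\sqrt{m'}}\Big).
\]
Lemma~\ref{lem:agd} gives $\|v_r\|\le5\kappa R$. On these events, \eqref{eq:unroll} therefore yields
\[
\sigma_r\le\sigma_*+C\sqrt{\kappa Q/m'}\sum_{j<r}\sigma_j,\qquad \sigma_*^2=\frac{C(\tau+\kappa R)^2}m\le\frac{C\kappa^2TR^2}{\theta q}.
\]
By induction $\sigma_r\le\sigma_*\Gamma$. Let $\xi^\iota=(\hat h^\iota-h)_V$. Using \eqref{eq:unroll} once more, for any fixed $f$ and except with probability $10Te^{-b}$,
\begin{equation}\label{eq:xi}
|\ip f{\xi^\iota}|\le\nu\sqrt b\,\|f\|,\qquad\|\xi^\iota\|\le\nu\sqrt Q .
\end{equation}

The quantity inside the absolute value in \eqref{eq:twin} equals
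\[
\ip{\omega\odot h}{\xi^1+\xi^2}+\ip{\omega\odot\xi^1}{\xi^2}.
\]
Since $\|\omega\odot h\|\le\sqrt D\|h\|_\omega$ and $b\le Q$, the first term has magnitude at most $2\rho\|h\|_\omega$. For the second, condition on the first run and apply \eqref{eq:xi} to the second run with $f=\omega\odot\xi^1$. This gives the bound $\nu\sqrt b\cdot D\nu\sqrt Q=\rho^2$.
\end{proof}

\begin{lemma}\label{lem:scores}
Under the hypotheses of either theorem, with probability at least $1-\frac\delta2e^{-\ell_0}$, for all $S\in\cS$ and $\omega\in\Omega_S$,
\[
\ip\omega\pi\le(1+\theta)\|w^*\|_\omega^2+\theta^5R^2,\qquad
\ip{\mu\odot\omega}\pi\ge(1-\theta)\|w^*\|_\omega^2-\theta^5R^2 .
\]
\end{lemma}
\begin{proof}
We first treat unknown $\Sigma$.

\emph{Union bound.} Apply Lemma~\ref{lem:twin} to every $S$ and every chain, with the following weights. For the outputs, use $\omega$ and $\mu\odot\omega$ for each $\omega\in\Omega_S$. For the gradients at step $r$, use $\one_{W_{r+1}\setminus W_r}$, and use $\mu_{S^*\setminus W}$ for each $W$ obtained from $W_r$ by adding at most $Lk$ groups.

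There are at most $(eM/k)^{Lk}$ sets of at most $Lk$ groups. Hence $b=C(TL+\theta^{-3})\ell_0$ makes all these instances of \eqref{eq:twin} hold with the required probability. The actual run equals the frozen runs for the chain it chooses, so \eqref{eq:twin} applies to it.

\emph{Size of $\rho$.} We have $b\le\Lambda^{O(1)}\ell_0$, so $b\le\min(m,q)$ by the choice of $F$. We can take $Q=CTLq$. Also $m'\ge\theta(n+n')/(4T)$. Thus
\[
\rho^2\le\Lambda^{O(1)}\Gamma^2\sqrt{\ell/q}\;R^2,\qquad
\Gamma\le\Big(1+\Lambda^{O(1)}\sqrt{q/(n+n')}\Big)^T .
\]
In Theorem~\ref{thm:main}, $\Gamma\le\Lambda^{O(T)}=\exp(O(\sqrt\kappa\log^2\Lambda))$. In Theorem~\ref{thm:side}(i), $\Gamma\le(1+1/T)^T\le e$. In both cases $q\ge F\ell$ gives $\rho\le\eta_0R$.

\emph{The chosen chain is good.} By \eqref{eq:twin}, each tested score sum lies between $\frac12\|h\|_\omega^2-3\rho^2$ and $2\|h\|_\omega^2+2\rho^2$. The $Lk$ greedy gains at step $r$ add up to $\pi_r(W_{r+1}\setminus W_r)\le2\|g_r\|^2+2\rho^2$. Let $W$ be the working set just before the smallest gain. That gain is nonnegative and is at least $\pi_r(G_j\setminus W)$ for every $j$. Summing over the active groups,
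\[
\tfrac12\|(g_r)_{S^*\setminus W}\|^2-3\rho^2\le\ip{\mu_{S^*\setminus W}}{\pi_r}\le\frac{2\|g_r\|^2+2\rho^2}L .
\]
Hence $\|(g_r)_{S^*\setminus W_{r+1}}\|^2\le10\rho^2+64\kappa R^2/L\le11\eta_0^2R^2$. By \eqref{eq:potential}, the vector $h=w+v_T$ satisfies
\[
\|h-w^*\|^2\le4\kappa\Psi_T\le4\kappa\big(e^{-aT}+\sqrt{11\kappa}\,\eta_0\big)R^2\le\eta^2R^2 .
\]

\emph{Conclusion.} Use \eqref{eq:twin} with $\rho\le\eta R$ and $\|h-w^*\|\le\eta R$. First,
\[
\ip\omega\pi\le(\|w^*\|_\omega+2\eta R)^2\le(1+\theta)\|w^*\|_\omega^2+8\eta^2R^2/\theta .
\]
Second, $\mu\ge1$ on $S^*$, so $\|h\|_{\mu\odot\omega}\ge\|w^*\|_\omega-\eta R$. Therefore
\[
\ip{\mu\odot\omega}\pi\ge(1-\tfrac\theta2)\|h\|_{\mu\odot\omega}^2-3\eta^2R^2/\theta\ge(1-\theta)\|w^*\|_\omega^2-5\eta^2R^2/\theta .
\]
The claims follow from $8\eta^2/\theta\le\theta^5$.

\emph{Known $\Sigma$.} The estimates \eqref{eq:known} are independent with mean $h=w^*$. Apply Lemma~\ref{lem:batch} to the vectors $\Sigma^{-1}x_i/\sqrt\kappa$, with $V$ the support of the tested weight and $b=C\theta^{-3}\ell_0$. This gives \eqref{eq:xi}, and hence \eqref{eq:twin}, with $Q=2q$ and $\nu^2=C\kappa R^2/(\theta q)$. Then $\rho^2\le C\kappa\theta^{-5/2}\sqrt{\ell/q}\,R^2$, which is at most $\eta^2R^2$ for the $F$ of Theorem~\ref{thm:side}(ii). A union bound over $S$ and $\Omega_S$ and the preceding paragraph finish the proof.
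\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Apart from the symbols in the theorem, notation in this appendix is local. The features form two blocks. A sparse predictor in the first block leaves a residual that is almost unpredictable from that block and the labels. Under $\PP$, we hide this residual along a sparse direction of the second block.

\paragraph{Parameters.} With a small absolute constant $c_1$, put
\[
\epsilon=(\kappa B)^{-2},\qquad d=\lceil\log_2(1/\epsilon)\rceil+1,\qquad \gamma=1-1/d,\qquad L=\lfloor c_1\kappa/d^2\rfloor\ge1 .
\]
The first block has $Lk/4$ groups, and we write its dimension as $2(N-1)$. The second block has $k/2$ sections of $k/2$ groups each. By the choice of $c$ in the theorem, $n\le c_0N$ for as small a constant $c_0$ as we need. We may assume that $k$ exceeds any fixed power of $\kappa B$. In particular $k/8\le N\le k^2$.

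\paragraph{First block.} Identify $\mathbb C^N$ with $\R^{2N}$, with inner product $\ip ab=\operatorname{Re}a^*b$. Let $f$ be the first basis vector. Identify its complex orthogonal complement $f^\perp$ with the coordinates of the first block. Draw a Haar unitary matrix $U$ and put $A=I-\gamma U$. For standard Gaussian $z\in\R^{2N}$, a label $y$ and first block $x$ are defined by
\[
y=\ip z{Af},\qquad \ip xh=\ip z{Ah}\quad(h\in f^\perp).
\]
Let $\psi=\sum_{j=-d}^{d-1}\gamma^jU^jf$. Then $\gamma^{-d}\le4$, and by telescoping
\begin{equation}\label{eq:telescope}
A\psi=\gamma^{-d}U^{-d}f-\gamma^dU^df .
\end{equation}
Write $\psi=(1+\alpha)f-u$ with $\alpha\in\mathbb C$ and $u\in f^\perp$. Keep each group of the first block independently with probability $1/L$. Let $S$ be the union of the kept groups, and put $w=Lu_S$. Let $\cE$ be the event, determined by $(U,S)$, that at most $k/2$ groups are kept and
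\[
\|\psi\|^2\le Cd,\quad\|(A^*)^{-1}f\|^2\le Cd,\quad|\alpha|\le\epsilon,\quad\max_j\|u_{G_j}\|^2\le k^{-1/2},\quad\|w\|^2\le CLd .
\]
Lemma~\ref{lem:good} shows that $\Pr(\cE)\ge1-e^{-k^{1/3}}$. Fix $\sigma=C\sqrt{Ld}$ so large that $2(1+\|w\|)\le\sigma$ on $\cE$.

\paragraph{Second block.} Choose one group uniformly from each section. Let $v$ be the unit vector with independent entries $\pm\sqrt{2/(kB)}$ on these groups. Let $g$ be a standard Gaussian vector, fresh for each sample. Under $\QQ$, the second block is $\tilde x=g$. Under $\PP$, we condition $(U,S)$ on $\cE$ and set
\[
\tilde x=(I-vv^\top)g+\varrho v,\qquad \varrho=\frac{y-\ip xw}\sigma=\frac{\ip z{A(f-w)}}\sigma .
\]

\begin{proof}[Proof of the theorem]
\emph{Parts (a) and (b), and the condition number.} Under $\PP$ we have $y=\ip xw+\sigma\ip{\tilde x}v$, which proves (a). The singular values of $A$ lie in $[1/d,2]$. So under $\QQ$ the condition number is at most $4d^2\le\kappa$. Also $\Var y\le4$, and every linear predictor has mean squared error at least $1/d^2$. This proves (b).

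Under $\PP$, directions of the second block orthogonal to $v$ are standard Gaussian and independent of everything else. For $a\in f^\perp$ and $t\in\R$,
\[
\Var(\ip xa+t\varrho)=\|Ah\|^2,\qquad h=a+t(f-w)/\sigma .
\]
On $\cE$ we have $\|Ah\|\le2\|a\|+|t|$. In the other direction,
\[
|t|=\sigma|\ip{Ah}{(A^*)^{-1}f}|\le Cd\sqrt L\,\|Ah\|,\qquad \|a\|\le\|h\|+|t|\le d\|Ah\|+|t| .
\]
The condition number is thus at most $CLd^2$, which is at most $\kappa$ for small $c_1$.

\emph{Reduction of (c) to two copies.} Let $Z$ be the $n\times2N$ matrix of the vectors $z$, and let $\Pi$ project onto the complex span of its rows. Let $\cF$ be the $\sigma$-field generated by $Z$ and $\Pi U$. Since $ZA=Z-\gamma Z\Pi U$, the labels and the first block are $\cF$-measurable. The $n$ values of $\varrho$ form the vector $r=ZA(f-w)/\sigma$. Expectations without a subscript refer to the law of $(Z,U,S,v)$ before conditioning on $\cE$. Primes denote a second copy of $(U,S,v)$, conditionally independent given $\cF$.

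Let $\tilde X$ be the data matrix of the second block, and let $H_I$ be the orthonormal Hermite polynomial with multi-index $I$. We may assume $\E_\QQ\phi=0$. Expand $\phi=\sum_{|I|\le k^{1/4}}c_IH_I(\tilde X)$ with $\cF$-measurable coefficients, so that $\E c_0=0$ and $\Var_\QQ\phi=\E\sum_Ic_I^2$. Let $\mu_I(v,r)$ be the mean of $H_I(\tilde X)$ under $\PP$ given $(v,r)$, and put
\[
\Theta_I=\E[\one_\cE\,\mu_I(v,r)\mid\cF]/\Pr(\cE).
\]
Then $\E_\PP\phi=\E\,c_0(\Theta_0-1)+\E\sum_{I\ne0}c_I\Theta_I$, and $\E(\Theta_0-1)^2\le1/\Pr(\cE)-1$.

Given $(v,r)$, for any matrix $Y$ the mean of $\exp(\ip Y{\tilde X}-\|Y\|_F^2/2)$ is $\exp(\ip{Yv}r-\|Yv\|^2/2)$. Comparing coefficients gives $\mu_I=H_J(r)\sqrt{J!/I!}\prod_{i,j}v_j^{I_{ij}}$, where $J_i=\sum_jI_{ij}$. By the multinomial theorem,
\[
\sum_{|I|=m}\mu_I(v,r)\mu_I(v',r')=\ip v{v'}^mK_m,\qquad K_m=\sum_{|J|=m}H_J(r)H_J(r').
\]
The pair $(v,v')$ is independent of all the other variables. So Cauchy--Schwarz yields
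\begin{equation}\label{eq:adv}
(\E_\PP\phi)^2\le\Var_\QQ\phi\cdot\Big(2e^{-k^{1/3}}+4\sum_{1\le m\le k^{1/4}}\E\ip v{v'}^m\;\E[\one_{\cE\cap\cE'}K_m]\Big).
\end{equation}

\emph{Bounding the two factors.} For odd $m$, $\E\ip v{v'}^m=0$. The number $j$ of groups shared by $v$ and $v'$ is binomial with mean one, so $\E j^i\le i^i$. Given $j$, the inner product is $2/(kB)$ times a sum of $jB$ independent signs. For even $m$, this gives
\begin{equation}\label{eq:vv}
0\le\E\ip v{v'}^m\le\Big(\frac2{kB}\Big)^m\E(mjB)^{m/2}\le\Big(\frac{2m}{k\sqrt B}\Big)^m .
\end{equation}

Mehler's formula states that for complex $|t|<1$,
\[
\sum_mt^mK_m=(1-t^2)^{-n/2}\exp\Big(\frac{t\ip r{r'}-t^2(\|r\|^2+\|r'\|^2)/2}{1-t^2}\Big).
\]
Put $\mathcal N=n+\|r\|^2+\|r'\|^2$. Cauchy's estimate on the circle of radius $t\le1/2$ gives
\[
|K_m|\le t^{-m}\exp\big(2t|\ip r{r'}|+t^2\mathcal N\big).
\]
When the bounds of Lemma~\ref{lem:overlap} hold, take $t=m/(\epsilon N)$. Since $m\le\epsilon^2N$, we get $|K_m|\le(C\epsilon N/m)^m$.

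Otherwise take $t=1/(\mathcal N+2)$, so that $|K_m|\le C(\mathcal N+2)^m$. Given $(U,S)\in\cE$, the entries of $r$ are i.i.d.\ Gaussian with variance at most one, and likewise for $r'$. Hence $\E[\one_{\cE\cap\cE'}K_m^2]\le(CN)^{2m}$. By Cauchy--Schwarz and Lemma~\ref{lem:overlap}, this case contributes at most $(CN)^me^{-k^{1/3}/2}\le1$.

Altogether $\E[\one_{\cE\cap\cE'}K_m]\le(C\epsilon N/m)^m$. By \eqref{eq:vv} and $N\le LkB$, each even term of the sum in \eqref{eq:adv} is at most $(C\epsilon L\sqrt B)^m\le(C/(\kappa B))^m$. The hypotheses make $\kappa$ large, so the sum is at most $C/(\kappa B)^2$. This proves (c).
\end{proof}

The two remaining lemmas use concentration on the unitary group \cite{mm}. If $U$ is Haar of order $N$ and the real function $\Phi$ is $K$-Lipschitz in Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr(|\Phi(U)-\E\Phi(U)|>t)\le2\exp\big(-Nt^2/(CK^2)\big).
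\end{equation}
Call a probability \emph{negligible} if it is at most $\exp(-k^{0.35})$. A bounded number of these sum to at most $e^{-k^{1/3}}$.

\begin{lemma}\label{lem:good}
$\Pr(\cE)\ge1-e^{-k^{1/3}}$.
\end{lemma}
\begin{proof}
Multiplying $U$ by a unit complex scalar preserves its law, so $\E U^j=0$ for $j\ne0$. Hence $\E\alpha=0$, $\E\|\psi\|^2\le32d$, and $\E\|(A^*)^{-1}f\|^2=\sum_{j\ge0}\gamma^{2j}\le d$. Both $\psi$ and $(A^*)^{-1}f$ are $Cd^2$-Lipschitz in $U$. By \eqref{eq:conc}, the first three displayed conditions of $\cE$ fail with negligible probability.

The law of $U$ is invariant under conjugation by unitaries fixing $f$, so the direction of $u$ is uniform in $f^\perp$. By concentration on the sphere, all groups satisfy
\[
\|u_{G_j}\|^2\le C\|u\|^2(B+k^{0.4})/N\le k^{-1/2},
\]
except with negligible probability. Given such a $U$, the variable $\|w\|^2$ has mean $L\|u\|^2$. It is a sum of independent terms whose squared ranges total at most $CL^4dk^{-1/2}$. Hoeffding's inequality gives the last condition, and a Chernoff bound controls the number of kept groups, whose mean is $k/4$. Both fail with negligible probability.
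\end{proof}

\begin{lemma}\label{lem:overlap}
Outside an event of probability at most $e^{-k^{1/3}}$, the event $\cE\cap\cE'$ implies $\mathcal N\le CN$ and $|\ip r{r'}|\le C\epsilon N$.
\end{lemma}
\begin{proof}
For fixed unit vectors $a,b$, we have $\Pr(\ip a{Ub}>1/4)\le e^{-N/16}$. The unit sphere in the range of $\Pi$ has a $\frac14$-net of size $9^{2n}$, and $n\le c_0N$. So except with negligible probability, $\|\Pi U\Pi\|\le1/2$, and also $\|Z\|\le C\sqrt N$. Assume these two $\cF$-measurable bounds. On $\cE\cap\cE'$ they give $\|r\|,\|r'\|\le C\sqrt N$.

Condition on $\cF$ and on $(U',S')\in\cE'$. The vector $b=Z^\top r'$ is then fixed, with $\|b\|\le CN$. Since $f-w=\psi-\alpha f-(w-u)$,
\begin{equation}\label{eq:three}
\sigma\ip r{r'}=\ip b{A\psi}-\ip b{\alpha Af}-\ip{A^*b}{w-u}.
\end{equation}

Conditionally, $U=(\Pi+U_1)U_0$, where $U_0$ is a fixed unitary and $U_1$ is a Haar unitary on the range of $I-\Pi$, extended by zero. Multiplying $U_1$ by a unit scalar preserves its law. Thus every term of $U^d$ that contains $U_1$ has mean zero, and
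\[
\E[U^d\mid\cF]=(\Pi U)^d,\qquad\|(\Pi U)^d\|\le\|\Pi U\Pi\|^{d-1}\le\epsilon .
\]
Taking adjoints gives the same bound for $U^{-d}$. By \eqref{eq:telescope}, the first term of \eqref{eq:three} has conditional mean at most $5\epsilon\|b\|$ in magnitude, and it is $5d\|b\|$-Lipschitz in $U_1$. By \eqref{eq:conc}, its magnitude exceeds $6\epsilon\|b\|$ with negligible probability.

The second term has magnitude at most $2\epsilon\|b\|$ on $\cE$. For the third, condition also on a $U$ with $\max_j\|u_{G_j}\|^2\le k^{-1/2}$. The term is then a sum of independent centered variables, one per group, whose squared ranges total at most $4L^2k^{-1/2}\|b\|^2$. By Hoeffding's inequality, its magnitude exceeds $\epsilon\|b\|$ with probability at most $2\exp(-\epsilon^2k^{1/2}/(2L^2))$, which is negligible. The lemma follows, as $\sigma\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}
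\begin{proof}
We return to the notation of Appendix~\ref{app:upper}. It suffices to verify \eqref{eq:families}, and to prove \eqref{eq:miss} for the output $S'$ of Algorithm~\ref{alg:cover}.

Let $\cS$ consist of the outputs produced by all lists of $Nk$ groups, the empty group included. For such a list, let $N\alpha_j$ be the number of occurrences of $G_j$. The definition of $\bar s$ gives $|S'|\le\bar s/(1-7\theta)$. Denote the weights within a round by $\omega^0\ge\dots\ge\omega^k$. Let $\Omega_S$ contain the vectors $h\odot(\omega^0-\omega^k)$ and $(h\odot\omega^i)_{S^*}$, over all lists and rounds. There are $(M+1)^{Nk}$ lists, so \eqref{eq:families} holds. We work on the events of Lemmas~\ref{lem:ls} and~\ref{lem:scores}.

\emph{Initial potential.} If $H=0$, then $w=w^*$ by Lemma~\ref{lem:ls}, and \eqref{eq:miss} holds. Otherwise, that lemma and $n\ge16\kappa/\delta^2$ give
\[
4\max(\|\Delta\|^2,R^2)\le H^2\le2n^2R^2 .
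\]
Since $|w_i^*-w_i|\le H/2$, we have $h_i(w_i^*)^2\le9H^2/4$ for all $i$, and
\begin{equation}\label{eq:heavy}
h_i<1\quad\Longrightarrow\quad h_i(w_i^*)^2\ge H^2/4\ge R^2>0 .
\end{equation}
Define $\Phi(\omega)=\|w^*\|_{h\odot\omega}^2$. Initially $\Phi\le9sH^2/4\le5n^3R^2$.

\emph{Progress in one round.} Put $\varepsilon=\theta^5R^2$. The score of each greedy choice is nonnegative and at least that of every active group. So Lemma~\ref{lem:scores} gives
\[
\ip{h\odot(\omega^i-\omega^{i+1})}\pi\ge\frac\theta k\ip{\mu\odot h\odot\omega^i}\pi\ge\frac\theta k\big((1-\theta)\Phi(\omega^k)-\varepsilon\big).
\]
Sum over $i$ and apply the upper bound of the same lemma:
\[
(1+\theta)\big(\Phi(\omega^0)-\Phi(\omega^k)\big)+\varepsilon\ge\theta(1-\theta)\Phi(\omega^k)-\theta\varepsilon .
\]
Thus $(1+\theta-2\theta^2)\Phi(\omega^k)\le\Phi(\omega^0)+\varepsilon$. After step 4, the potential $\Phi_r$ at the end of round $r$ satisfies $\Phi_r\le(1-\theta^2/2)\Phi_{r-1}+\varepsilon$. Since $n\ge5/\theta$, for $r>\theta N$ we obtain
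\[
\Phi_r\le n^{-8}\cdot5n^3R^2+2\theta^3R^2\le3\theta^3R^2 .
\]

\emph{Missed coordinates.} Suppose that $\omega_i=1$ at the end of at most $2\theta N$ rounds, and that $i$ is covered $c_i$ times. Its final weight is at most one, so
\[
(1-\theta)^{c_i}(1+\theta-3\theta^2)^{(1-2\theta)N}\le1 .
\]
This forces $c_i\ge(1-2\theta)(1-\frac72\theta)(1-\theta)N\ge(1-7\theta)N$, that is, $i\in S'$. Hence each $i\notin S'$ has weight one at the end of at least $\theta N$ rounds with $r>\theta N$. Therefore
\[
\sum_{i\notin S'}h_i(w_i^*)^2\le\frac1{\theta N}\sum_{r>\theta N}\Phi_r\le3\theta^2R^2\le\theta R^2 .
\]
By \eqref{eq:heavy}, every $i\notin S'$ has $h_i=1$. This proves \eqref{eq:miss}, and the rest of the argument in Appendix~\ref{app:upper} applies unchanged.
\end{proof}

\end{document}
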